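# A Short Proof of the Local Convergence Results for Relaxed Entropy Maximization and Matrix Scaling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elfving (1980) determined the local convergence factors of relaxed Gauss-Seidel and Jacobi iterations for entropy maximization under linear equality constraints, and studied the best relaxation parameter for matrix scaling. We give a short proof of these results under his assumptions: there is a positive feasible point, and the starting vector has the Kuhn-Tucker form. For matrix scaling, the optimal Gauss-Seidel parameter follows from one quadratic identity and two $2\times2$ determinants. Neither SOR theory nor a singular value decomposition is used. Elfving's optimal Jacobi parameter needs a correction. We show that it fails for the iteration as he defines it and holds if the total mass is restored after each step. We also find the optimum for the unmodified iteration.

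## 1. INTRODUCTION

We consider the problem

$$\min_x\ \sum_{j=1}^n x_j\ln\frac{x_j}{u_j}\qquad\text{subject to}\quad Ax=b,\quad x\ge0. \tag{1.1}$$

Throughout, $u>0$, the rows $a_1^T,\dots,a_m^T$ of $A$ are nonzero, and some positive vector is feasible. The rank of $A$ is arbitrary. Products, quotients, exponentials and logarithms of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones.

**LEMMA 1.** *The problem (1.1) has a unique solution $x^*$. It is positive, and $\ln(x^*/u)+\mathbf 1$ lies in $V=R(A^T)$.*

*Proof.* The objective is continuous, strictly convex and coercive, so there is exactly one minimizer. If it had a zero component, the objective would have slope $-\infty$ in the direction of a positive feasible point. Hence $x^*>0$, and the gradient at $x^*$ is orthogonal to the nullspace of $A$. ■

Elfving's main result [2, Secs. 3 and 5] has two parts. First, near $x^*$ the usual relaxation methods for (1.1) converge at the rate of a linear SOR or Jacobi method, under explicit conditions on the parameter $\omega$. Second, for matrix scaling the best Gauss-Seidel parameter is $2/(1+\sin\Psi)$, where $\Psi$ is an angle between two subspaces.

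The substantial step is the second. The proofs known to us either quote Young's SOR theory or repeat its analysis: they split the iteration into modes, solve a quadratic equation for each, and compare the roots. Here one identity gives the upper bound for all modes at once, and two determinants give the lower bound. The only convergence theorem we quote is Ostrowski's general theorem on fixed point iterations.

Section 2 defines the methods, and Sec. 3 proves the first part. Section 4 finds the optimal parameters for two blocks of constraints and compares the argument with earlier ones. Section 5 applies this to matrix scaling and corrects the Jacobi assertion of [2, Lemma 5].

## 2. THE ALGORITHMS

The starting vector has the form $u\exp(A^T\beta-\mathbf 1)$ for some $\beta$. By Lemma 1, the vectors of this form are exactly

$$x=x^*e^y,\qquad y\in V. \tag{2.1}$$

To each row belongs a correction $\lambda_i(x)$, chosen by one of three rules:

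$$\lambda_i=\ln\frac{b_i}{a_i^Tx}\qquad(\text{for }A\ge0), \tag{2.2a}$$

$$\lambda_i=b_i-a_i^Tx, \tag{2.2b}$$

$$a_i^T\big(xe^{\lambda_ia_i}\big)=b_i. \tag{2.2c}$$

The left side of (2.2c) is strictly increasing in $\lambda_i$, and for $x>0$ its range depends only on the signs in $a_i$. This range contains $b_i=a_i^Tx^*$, so there is exactly one root.

One *Gauss-Seidel* iteration consists of the steps

$$x\leftarrow x\exp\big(\omega\lambda_i(x)a_i\big),\qquad i=1,\dots,m,$$

taken in order. One *Jacobi* iteration is $x\leftarrow x\exp\big(\omega\sum_i\lambda_i(x)a_i\big)$. Both preserve the form (2.1). We therefore regard each as a map $y\mapsto G(y)$ of $V$, with $G(0)=0$.

The Gauss-Seidel method with (2.2a) is MART [6]. With (2.2c) it is the nonlinear SOR method, which for $\omega=1$ is Bregman's method [1]. Logarithmic variables are customary in matrix scaling [10, 17], and the local comparison of Bregman projections with orthogonal ones is also known [9].

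## 3. RATE OF CONVERGENCE

We call $x^*$ a *point of attraction* if $G^k(y)\to0$ for all sufficiently small $y\in V$. The spectral radius is denoted by $\rho$.

**OSTROWSKI'S THEOREM** [12, 10.1.3 and 10.1.4]. *Let $G$ be a map in a finite-dimensional space, with $G(0)=0$, differentiable at $0$, and let $\sigma=\rho(G'(0))<1$. Then $G^k(y)\to0$ for all small $y$. Moreover, $\sigma$ is the supremum of $\limsup_k\|G^k(y)\|^{1/k}$ over the $y$ whose iterates tend to $0$.*

We call $\sigma$ the *convergence factor*. By (2.1) it also describes the decay of $x-x^*$.

Give $V$ the inner product $\langle y,z\rangle=\sum_jx_j^*y_jz_j$. Put $w_i=\|a_i\|^2$, and let $P_iy=\langle a_i,y\rangle a_i/w_i$ be the orthogonal projection onto $a_i$. Define

$$\omega_i=\omega w_i/b_i,\qquad \omega_i=\omega w_i,\qquad \omega_i=\omega$$

for the rules (2.2a), (2.2b), (2.2c) respectively.

**LEMMA 2.** *For the Gauss-Seidel and Jacobi iterations respectively, $G'(0)$ is the following operator on $V$:*

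$$Q=(I-\omega_mP_m)\cdots(I-\omega_1P_1),\qquad J=I-\sum_i\omega_iP_i.$$

*Proof.* By (2.1),

$$a_i^Tx-b_i=\langle a_i,e^y-\mathbf 1\rangle=\langle a_i,y\rangle+O(\|y\|^2). \tag{3.1}$$

To first order, the rules (2.2a) and (2.2b) thus give $\lambda_i=-\langle a_i,y\rangle/b_i$ and $\lambda_i=-\langle a_i,y\rangle$. For (2.2c), apply (3.1) at $y+\lambda_ia_i$. Since $w_i>0$, the implicit function theorem gives $\lambda_i=-\langle a_i,y\rangle/w_i$ to first order. In every case $\omega\lambda_ia_i=-\omega_iP_iy+O(\|y\|^2)$. Now compose the steps, or add the corrections. ■

**THEOREM 1.**

(i) *If $0<\omega_i<2$ for all $i$, then $x^*$ is a point of attraction of the Gauss-Seidel iteration, with factor $\rho(Q)<1$.*

(ii) *If $\omega>0$ and $\|\sum_i\omega_iP_i\|<2$, then $x^*$ is a point of attraction of the Jacobi iteration, with factor $\rho(J)<1$. The norm condition holds if $\sum_i\omega_i<2$.*

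(iii) *For the nonlinear SOR method, $x^*$ is a point of attraction if and only if $0<\omega<2$.*

*Proof.* (i) We have

$$\|(I-\omega_iP_i)y\|^2=\|y\|^2-\omega_i(2-\omega_i)\|P_iy\|^2.$$

So the $i$th factor of $Q$ shortens $y$, unless $y\perp a_i$, in which case it leaves $y$ unchanged. No nonzero $y\in V$ is orthogonal to every $a_i$. Hence $\|Q\|<1$, and Ostrowski's theorem applies.

(ii) The operator $\sum\omega_iP_i$ is self-adjoint and positive definite on $V$. Its eigenvalues therefore lie in $(0,2)$, and $\rho(J)<1$. Its norm is at most $\sum\omega_i$.

(iii) Sufficiency is contained in (i). Suppose that $|1-\omega|\ge1$. Replacing $y$ by $y+\tau a_i$ in (2.2c) lowers $\lambda_i$ by $\tau$. The $i$th step therefore maps every line parallel to $a_i$ onto itself, affinely with slope $1-\omega$. By Fubini's theorem it multiplies volumes in $V$ by $|1-\omega|$, so $G$ does not decrease volume.

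Suppose that all points of a closed ball $B$ centered at $0$ are attracted. The compact sets

$$B_N=\{y\in B:\ G^k(y)\in\tfrac12B\text{ for all }k\ge N\}$$

then increase to $B$. But $\operatorname{vol}B_N\le\operatorname{vol}G^N(B_N)\le\operatorname{vol}\frac12B$, a contradiction. ■

**REMARK 1.** Let $D_x=\operatorname{diag}(x)$ and $\hat A=AD_{x^*}^{1/2}$. The isometry $y\mapsto D_{x^*}^{1/2}y$ turns $Q$ and $J$ into the linear SOR and Jacobi matrices $Q_{\rm GS}(\omega_i)$ and $Q_{\rm J}(\omega_i)$ of [2], restricted to $R(\hat A^T)$. Our factors are therefore the ones stated there. Working in $V$ removes the eigenvalue $1$ that those matrices have on the nullspace of $\hat A$. The argument for (i) is the classical one for Kaczmarz's method; cf. [16]. Part (iii) is a nonlinear form of Kahan's determinant argument [8].

**REMARK 2.** If $0\le a_{ij}\le1$, then $w_i\le b_i$. Theorem 1 then gives the explicit sufficient conditions of [2]: $0<\omega<2$ for MART, $0<\omega<2/\max b_i$ for Gauss-Seidel with (2.2b), and $0<\omega<2/m$ for Jacobi with (2.2a).

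**REMARK 3.** The two combined schemes of [2] are covered as well. Let $0<\omega<2$ and $\ell\ge1$, and let $Q$ correspond to (2.2c).

The *SOR-Newton* method replaces the root of (2.2c) by $\ell$ Newton steps from $0$. This changes $\lambda_i$ by $O(\|y\|^2)$, so the factor remains $\rho(Q)$.

The *Newton-SOR* method applies $\ell$ linear SOR sweeps, starting from $\lambda=0$, to $AD_xA^T\lambda=b-Ax$. It then replaces $y$ by $y+z$, where $z=A^T\lambda$. Throughout the sweeps $z=O(\|y\|)$, so by (3.1) the $i$th inner step adds to $z$ the vector

$$\omega\,\frac{b_i-a_i^Tx-a_i^TD_xz}{a_i^TD_xa_i}\,a_i=-\omega P_i(y+z)+O(\|y\|^2).$$

Hence $G'(0)=Q^\ell$, and the factor is $\rho(Q)^\ell$.

## 4. SIDE CONDITIONS WITH TWO-BLOCK STRUCTURE

In this section we assume that $\omega_i=\omega$ for all $i$. This holds for (2.2c). It also holds for (2.2a) when $A$ is a zero-one matrix, since then $w_i=b_i$.

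We further assume that the rows form two consecutive groups, with mutually orthogonal rows in each group. In other words, $AD_{x^*}A^T$ is two-cyclic. Let $V_1,V_2$ be the spans of the groups, and $\Pi_1,\Pi_2$ the orthogonal projections onto them. Within a group $P_iP_k=0$ for $i\ne k$, so

$$Q=(I-\omega\Pi_2)(I-\omega\Pi_1),\qquad J=I-\omega(\Pi_1+\Pi_2).$$

If one span contains the other, then $Q=0$ for $\omega=1$. We leave this trivial case aside.

Put $V_0=V_1\cap V_2$, and let $W_k$ be the orthogonal complement of $V_0$ in $V_k$. Then $V$ is the orthogonal sum of $V_0$ and $W$, where $W$ is the direct sum of $W_1$ and $W_2$. Define $\Psi\in(0,\pi/2]$ by

$$c=\cos\Psi=\max\{\langle f,g\rangle:\ f\in W_1,\ g\in W_2,\ \|f\|=\|g\|=1\},\qquad s=\sin\Psi.$$

This is the smallest nonzero angle between $V_1$ and $V_2$. The projections $\Pi_1:W_2\to W_1$ and $\Pi_2:W_1\to W_2$ have norm $c$. For a maximizing pair $f_0,g_0$, equality in the Cauchy-Schwarz inequality gives

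$$\Pi_1g_0=cf_0,\qquad \Pi_2f_0=cg_0. \tag{4.1}$$

Write $t=\omega-1$. On $V_0$ we have $Q=t^2I$. For $f\in W_1$ and $g\in W_2$, the two half steps take $f+g$ to $f'+g$ and then to $f'+g'$, where

$$f'=-tf-\omega\Pi_1g,\qquad g'=-tg-\omega\Pi_2f'. \tag{4.2}$$

**LEMMA 3.** *Let $E(f,g)=t\|f\|^2+\omega\langle f,g\rangle+\|g\|^2$. Then $E(f',g')=t^2E(f,g)$.*

*Proof.* Take the inner product of $f'+tf=-\omega\Pi_1g$ with the vector $f'-tf\in V_1$. This gives

$$\|f'\|^2+\omega\langle g,f'\rangle=t^2\|f\|^2+t\omega\langle f,g\rangle.$$

Adding $t\|g\|^2$ to both sides, we get $E(g,f')=tE(f,g)$. In the same way the second half step gives $E(f',g')=tE(g,f')$. ■

**THEOREM 2.** *Under the assumptions of this section, $\sigma=\rho(Q)$ is minimized over all real $\omega$ at exactly one point, and*

$$\omega_{\rm opt}=\frac2{1+\sin\Psi},\qquad \sigma_{\rm opt}=\omega_{\rm opt}-1=\frac{1-\sin\Psi}{1+\sin\Psi}.$$

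*Moreover, $\sigma=\omega-1$ for $\omega_{\rm opt}\le\omega<2$, and $\sigma=\cos^2\Psi$ for $\omega=1$.*

*Proof.* Let $2/(1+s)<\omega<2$. Then $4t-\omega^2c^2=\omega^2s^2-(2-\omega)^2>0$. Since

$$E(f,g)\ge t\|f\|^2-\omega c\|f\|\|g\|+\|g\|^2,$$

the form $E$ is positive definite on $W$. By Lemma 3, $Q$ multiplies the norm $\sqrt E$ by exactly $t$. As $t^2<t$, it follows that $\sigma=t$. By continuity of the spectral radius, this also holds at $\omega=2/(1+s)$.

Now take any $\omega$ for which $\sigma<1$. By (4.1) and (4.2), $Q$ acts on the plane with basis $f_0,g_0$ by the matrix

$$M=\begin{bmatrix}-t&-\omega c\\ t\omega c&\omega^2c^2-t\end{bmatrix},\qquad \det M=(\omega-1)^2,\qquad \det(I-M)=\omega^2s^2.$$

Both eigenvalues of $M$ have modulus at most $\sigma$. Hence $\det M\le\sigma^2$ and $\det(I-M)\ge(1-\sigma)^2$. The first inequality gives $0<\omega\le1+\sigma$, and with the second we obtain

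$$1-\sigma\ \le\ \omega s\ \le\ (1+\sigma)s.$$

Thus $\sigma\ge(1-s)/(1+s)$, and equality forces $\omega=1+\sigma=2/(1+s)$.

Finally, for $\omega=1$, (4.2) gives $\|f'\|\le c\|g\|$ and $\|g'\|\le c^2\|g\|$. So $\sigma\le c^2$, and $c^2$ is an eigenvalue of $M$. ■

In terms of the factor $\sigma_1$ at $\omega=1$, the optimum is $2/(1+\sqrt{1-\sigma_1})$, as in [2, Remark 5]. The Jacobi case is simpler.

**LEMMA 4.** *Let $\omega>0$. On $V_0$ we have $J=(1-2\omega)I$, and on $W$ the spectral radius of $J$ is $|1-\omega|+\omega c$.*

*Proof.* The first claim is clear. On $W$, the map $J$ takes the pair $(f,g)$ to $(1-\omega)(f,g)-\omega(\Pi_1g,\Pi_2f)$. With respect to $\|f\|+\|g\|$, its norm is thus at most $|1-\omega|+\omega c$. By (4.1), the vectors $f_0\pm g_0$ are eigenvectors with eigenvalues $1-\omega\mp\omega c$, and one of these attains the bound. ■

**REMARK 4.** The formulas of Theorem 2 go back to Young [18]. Elfving [2], Thibault et al. [17] and Lehmann et al. [10] obtain them by quoting SOR theory. Oseledets, Rakhuba and Uschmajew [13, Lemma 2.5] adapt Young's argument to semidefinite two-block systems. Fält and Giselsson [3] use the canonical form of a pair of projections, and Peyré [14, Proposition 9.22] works with the two-dimensional modes of the scaling iteration.

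These arguments pass through the roots $z$ of $(z+\omega-1)^2=\omega^2\mu^2z$, or an equivalent equation, for all the principal cosines $\mu$. The proof above needs no decomposition into modes, no formula for the roots, and no study of their dependence on $\mu$ or $\omega$. In exchange, it does not give Young's closed formula for $\sigma$ at general $\omega<\omega_{\rm opt}$, which is not among Elfving's assertions.

**REMARK 5.** The ingredients have precedents. Two-cyclic SOR was related to three-term recurrences by Golub and Varga [5]. The form $E$ is a two-subspace version of the Cassini-type invariant of such a recurrence, and invariants of this kind serve as Lyapunov functions for momentum methods [4, 7, 11]. The bound from $\det M$ is Kahan's [8]. The plane of the smallest angle is also the source of the lower bound in [3], through a longer trace and determinant computation for three parameters. Our contribution is to combine these devices into a proof that avoids the spectral analysis.

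## 5. APPLICATION TO MATRIX SCALING

Let the unknowns $x_{ij}$ form an array with at least two rows and two columns. The constraints are

$$\sum_jx_{ij}=b_i',\qquad \sum_ix_{ij}=b_j'',\qquad\text{where}\quad \sum_ib_i'=\sum_jb_j''=T. \tag{5.1}$$

Solving (1.1) then amounts to scaling the matrix $(u_{ij})$ to prescribed row and column sums [15]. Some unknowns may be absent, as when intrazonal trips are excluded from a traffic model. We require only a positive feasible point, and that the bipartite graph of the remaining unknowns be connected. Both conditions hold for a full array with positive $b'$ and $b''$.

Here $A$ is a zero-one matrix, and the rules (2.2a) and (2.2c) coincide. We use this rule, with the row constraints listed first. Constraints in the same group have disjoint supports, so Sec. 4 applies. The space $V_1$ consists of the arrays that depend only on $i$, and $V_2$ of those that depend only on $j$. By connectedness, $V_0$ is the line spanned by $\mathbf 1$.

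**THEOREM 3.** *For the scaling problem just described, the following hold.*

(i) *The Gauss-Seidel iteration has $x^*$ as a point of attraction exactly when $0<\omega<2$. Its factor is $\cos^2\Psi$ for $\omega=1$. The unique optimal parameter is $\omega_{\rm opt}=2/(1+\sin\Psi)$, with factor $\omega_{\rm opt}-1$.*

(ii) *Suppose that after each Jacobi iteration $x$ is multiplied by the constant that restores $\sum x_{ij}=T$. Then the unique optimal parameter is $\omega=1$, with factor $\cos\Psi$.*

(iii) *Without this normalization, $x^*$ is not a point of attraction of the Jacobi iteration for $\omega=1$. The unique optimal parameter is $2/(3-\cos\Psi)$, with factor $(1+\cos\Psi)/(3-\cos\Psi)$.*

*Proof.* Part (i) follows from Theorems 1 and 2. In (ii) and (iii) we may take $\omega>0$, since otherwise $J$ has spectral radius at least $1$ on $W$.

(ii) Since $\|\mathbf 1\|^2=T$, the normalization is the map

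$$y\mapsto y-\mathbf 1\ln\frac{\langle\mathbf 1,e^y\rangle}{T}=y-\frac{\langle\mathbf 1,y\rangle}{\|\mathbf 1\|^2}\,\mathbf 1+O(\|y\|^2).$$

The derivative of the normalized iteration is therefore $0$ on $V_0$ and $J$ on $W$. By Lemma 4 its spectral radius is $|1-\omega|+\omega c$. As $c<1$, this is smallest exactly at $\omega=1$.

(iii) For every $\tau>0$ the vector $\tau x^*$ has the form (2.1). All its row and column sums are $\tau$ times the prescribed ones, so one Jacobi iteration takes it to $\tau^{1-2\omega}x^*$. For $\omega=1$ the iterates alternate forever between $\tau x^*$ and $\tau^{-1}x^*$.

By Lemma 4, $\rho(J)\ge1$ for $\omega\ge1$, while

$$\rho(J)=\max\{2\omega-1,\ 1-\omega(1-c)\}\qquad\text{for }0<\omega<1.$$

One expression increases and the other decreases. They meet at $\omega=2/(3-c)$, with the value $(1+c)/(3-c)$. ■

**REMARK 6.** Lemma 5 of [2] asserts the values in (ii) for the Jacobi iteration without normalization. The two-cycle in the proof of (iii) shows that this cannot hold. The argument in [2] takes $1+\cos\Psi$ as the largest eigenvalue of $\Pi_1+\Pi_2$, whereas $(\Pi_1+\Pi_2)\mathbf 1=2\cdot\mathbf 1$. The Gauss-Seidel assertions of that lemma are correct as they stand and are contained in (i).
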